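# One Client per Round: A Short Proof of the Regret Bound for Online Incentivized and Context-aware Task Assignment

Claude

*Autonomous unpublished manuscript*

***Abstract*—The OIC scheme of Ji, Cai, Chen and Zhang assigns tasks to $N$ strategic clients while learning their service quality, and its main guarantee is a sublinear regret bound. The original argument compares the estimated and the true sets of participants in two three-case analyses, and it leaves a per-round term that is removed only by an additional assumption. We give a short, self-contained proof that never compares these sets. Equilibrium payment shares sum to one, so the relative error in the estimated equilibrium is at most the relative error in the quality of a single participant. This one inequality yields both optimism and the single-round regret bound. The proof applies to the unchanged scheme with any positive regularization parameter, and it improves the leading factor $N$ to $\sqrt N$.**

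***Index Terms*—Task assignment, online learning, incentive mechanism, share function, regret analysis**

## I. Introduction

A crowdsourcing or advertising platform must decide which task to run and how much to pay before it knows how well its workers will perform. The Online Incentivized and Context-aware (OIC) scheme of Ji *et al.* [1] makes these decisions by solving a Stackelberg game with optimistic quality estimates. Their main result [1, Theorem 4] states that, with probability at least $(1-\delta)^N$, its regret satisfies

$$R_T\le O\Big(\frac{\gamma N\sigma d}{q_{\min}}\sqrt T\,\log\frac{TL^2}{\lambda d}\Big).\tag{1}$$

The notation is recalled below.

Related work. The analysis has two sides. The first is the equilibrium of the clients, who play a lottery contest with linear costs. Its participant set is classical [2], and Yang *et al.* [3] use it in crowdsensing. We describe the equilibrium through share functions, following Szidarovszky and Okuguchi [4] and Cornes and Hartley [5]. The second side is optimistic learning. We use the mixture supermartingale and the log-determinant potential of Abbasi-Yadkori *et al.* [6]. Deriving regret bounds from monotonicity and smoothness of a nonlinear reward is the standard approach to combinatorial bandits [7], [8], and Guo *et al.* [9] obtain a square-root dependence on the number of agents for matching with additive linear rewards. The product form of Ville's inequality that we need is a special case of a result of Tavyrikov *et al.* [10, Proposition 2.5].

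The difficulty lies in joining the two sides, because estimation errors change who participates. To our knowledge, [1] contains the only earlier analysis of OIC. It proves optimism through a three-case lemma on sorted sequences, and it bounds the single-round regret through three further cases. The resulting bound [1, Lemma 2] is at least $\gamma\log(1+\frac1{N-1})$ even for exact estimates, so its sum is linear in $T$. Appendix D of [1] absorbs this term by assuming that the confidence widths stay large. That cannot hold in all rounds, since their sum is sublinear.

In this paper, we replace all six cases by one pigeonhole argument. Its conclusion, a bound in terms of a single client, appears in [1] for the case in which some estimated participant is not a true participant. Our observation is that it holds for every pair of quality vectors, and therefore implies optimism as well.

The contributions are the following: (i) We prove this comparison inequality in two lines. (ii) We deduce (1), with $\sqrt N$ in place of $N$, without using any lemma of [1]. The standard ingredients credited above are also proved in full. (iii) We show that three conventions left implicit in [1] are necessary for (1), so stating them does not weaken the theorem.

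Section II recalls the model, and Section III presents the analysis. Section IV gives the examples for (iii), and Section V concludes. The complete proof consists of Appendices A–D.

## II. Model and Problem Formulation

This section restates the model, utilities and objective of [1].

### A. Online Task Assignment Model

There are $N\ge2$ clients. Client $i$ has a known unit cost $c_i\in(0,c_{\max}]$ and an unknown parameter $\boldsymbol\theta_i\in\mathbb R^d$. Round $t$ proceeds as follows:

1. The server sees contexts $\boldsymbol x_t^1,\dots,\boldsymbol x_t^K\in\mathbb R^d$. The expected quality of client $i$ on task $k$ is $q_{i,t}^k=\langle\boldsymbol x_t^k,\boldsymbol\theta_i\rangle\ge q_{\min}>0$.
2. The server chooses a task $k_t$, a total payment, and a resource usage for each client. We write $\boldsymbol x_t=\boldsymbol x_t^{k_t}$.
3. Each client with positive usage participates and observes $y_{i,t}=q_{i,t}^{k_t}+\eta_{i,t}$.

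Let $\mathcal F_{t-1}$ be the history up to and including step 2 of round $t$. The noise is $\sigma$-subgaussian with $\sigma>0$, that is, $\mathbb E[e^{b\eta_{i,t}}\mid\mathcal F_{t-1}]\le e^{b^2\sigma^2/2}$ for all real $b$.

We make explicit three conventions on which the analysis in [1] relies.

- **(C1)** Utilities and regret are evaluated at the expected qualities, which are what the confidence bounds cover.
- **(C2)** $\|\boldsymbol\theta_i\|_2\le1$. This is the normalization behind the confidence radius of OIC.
- **(C3)** Given $\mathcal F_{t-1}$, the noises $\eta_{1,t},\dots,\eta_{N,t}$ are independent. This underlies the product $(1-\delta)^N$. We also give a bound without it.

### B. Utility Definitions

Fix a quality vector $\boldsymbol q\in(0,\infty)^N$, a payment $P\ge0$ and usages $r_i\ge0$.

*1) Client's Utility:* Client $i$ obtains

$$u_i=\frac{q_ir_i}{\sum_jq_jr_j}P-c_ir_i.$$

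Nobody is paid if all usages vanish. A Nash equilibrium (NE) is a profile in which each $r_i$ maximizes $u_i$ given the other usages.

*2) Server's Utility:* The server obtains

$$u_0=\gamma\log\Big(1+\sum_jq_jr_j\Big)-P.$$

As in [1, Theorem 4], we assume throughout that

$$\gamma\ge\Big(1+\frac1{N-1}\Big)\frac{c_{\max}}{q_{\min}}.\tag{2}$$

### C. Objective

Let $u_{0,t}^k$ be the server's utility for the qualities $\boldsymbol q_t^k=(q_{i,t}^k)_i$ when the clients play the NE and the payment is optimal. The regret is

$$R_T=\sum_{t=1}^T\Big(\max_k u_{0,t}^k-u_{0,t}^{k_t}\Big).$$

## III. Regret Analysis of OIC

We first study the equilibrium as a function of the quality vector. We then recall the online scheme and bound its regret.

### A. NE with Known Service Quality

Given $\boldsymbol q\in(0,\infty)^N$, the selection rule of [1] sorts the ratios $a_i=c_i/q_i$ so that $a_1\le\dots\le a_N$. It admits the first two clients, and then admits $n=3,4,\dots,N$ for as long as

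$$(n-1)a_n<a_1+\dots+a_n.\tag{3}$$

Let $\mathcal S(\boldsymbol q)$ be the admitted set. With $z_+=\max\{z,0\}$, define

$$X(\boldsymbol q)=\frac{|\mathcal S(\boldsymbol q)|-1}{\sum_{j\in\mathcal S(\boldsymbol q)}a_j},\qquad s_i(\boldsymbol q)=\Big(1-\frac{c_iX(\boldsymbol q)}{q_i}\Big)_+.$$

**Theorem 1** (Equilibrium Shares)**.** *For every $\boldsymbol q\in(0,\infty)^N$:*

*(a) The numbers $s_i(\boldsymbol q)$ sum to one, and they are positive exactly on $\mathcal S(\boldsymbol q)$.*

*(b) For each $P>0$, the unique NE is $r_i=PX(\boldsymbol q)s_i(\boldsymbol q)/q_i$.*

This is the known equilibrium [2]–[5], and Appendix A gives a direct proof. It identifies $s_i$ as the fraction of the payment that client $i$ receives, and $X$ as the total service bought by one unit of payment. The next statement is the key step.

**Theorem 2** (One-client Comparison)**.** *For all $\boldsymbol p,\boldsymbol q\in(0,\infty)^N$, there is a client $i\in\mathcal S(\boldsymbol p)$ with*

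$$\frac{X(\boldsymbol p)}{X(\boldsymbol q)}\le\frac{p_i}{q_i}.$$

*Proof sketch:* The clients in $\mathcal S(\boldsymbol p)$ hold the whole payment under $\boldsymbol p$, so their shares cannot all be larger under $\boldsymbol q$. See Appendix B.

In particular, $X$ is *monotone*: if $p_i\le q_i$ for all $i$, then $X(\boldsymbol p)\le X(\boldsymbol q)$, and the inequality is strict if $p_i<q_i$ for all $i$. Apply this to $p_i=c_iq_{\min}/c_{\max}$, for which all ratios are equal and every client is admitted. By (2),

$$X(\boldsymbol q_t^k)\ge\frac{(N-1)q_{\min}}{Nc_{\max}}\ge\frac1\gamma.\tag{4}$$

By Theorem 1, the server's equilibrium utility is $\gamma\log(1+XP)-P$. For $X\ge1/\gamma$, this concave function of $P\ge0$ is maximized at $P=\gamma-1/X$, with value

$$f(X)=\gamma\log(\gamma X)+\frac1X-\gamma,\qquad\text{where}\quad 0\le f'(X)=\frac\gamma X-\frac1{X^2}\le\frac\gamma X.\tag{5}$$

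Hence $u_{0,t}^k=f(X(\boldsymbol q_t^k))$.

### B. Online Task Selection with Approximate NE

*1) Quality estimates:* Fix $\lambda>0$ and $\delta\in(0,1)$. Let $\boldsymbol x_{i,t}=\boldsymbol x_t$ if client $i$ participates in round $t$, and $\boldsymbol x_{i,t}=\boldsymbol 0$ otherwise. Put

$$\boldsymbol V_{i,t}=\lambda\boldsymbol I+\sum_{\tau\le t}\boldsymbol x_{i,\tau}\boldsymbol x_{i,\tau}^\top,\qquad \Phi_{i,t}=\log\det(\boldsymbol V_{i,t}/\lambda),\qquad\hat{\boldsymbol\theta}_{i,t}=\boldsymbol V_{i,t-1}^{-1}\sum_{\tau<t}y_{i,\tau}\boldsymbol x_{i,\tau}.$$

OIC uses the optimistic estimates

$$\hat q_{i,t}^k=\langle\boldsymbol x_t^k,\hat{\boldsymbol\theta}_{i,t}\rangle+\alpha_{i,t}\|\boldsymbol x_t^k\|_{\boldsymbol V_{i,t-1}^{-1}},\qquad\alpha_{i,t}=\sigma\sqrt{\Phi_{i,t-1}+2\log(2/\delta)}+\sqrt\lambda.$$

*2) Task, payment and usage:* OIC selects $k_t\in\arg\max_kf(X(\hat{\boldsymbol q}_t^k))$. With $\hat{\boldsymbol q}=\hat{\boldsymbol q}_t^{k_t}$, it pays $\hat P_t=\gamma-1/X(\hat{\boldsymbol q})$ and assigns $\hat r_{i,t}=\hat P_tX(\hat{\boldsymbol q})s_i(\hat{\boldsymbol q})/\hat q_i$. These are Algorithms 2 and 3 of [1]. If an estimate is nonpositive or the payment is negative, the server may follow any rule based on the history. Neither happens on the event below.

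**Theorem 3** (Simultaneous Confidence Bounds)**.** *With probability at least $(1-\delta/2)^N$,*

$$0<\hat q_{i,t}^k-q_{i,t}^k\le2\alpha_{i,t}\|\boldsymbol x_t^k\|_{\boldsymbol V_{i,t-1}^{-1}}\quad\text{for all }i,k,t.\tag{6}$$

*Without (C3), this event has probability at least $1-N\delta/2$.*

*Proof sketch:* For one client, this is the confidence bound of [6]. The clients' events are coupled through the server's decisions, so we multiply conditional expectations one round at a time. See Appendix C.

### C. Performance Analysis

**Theorem 4** (Sublinear Regret Upper Bound)**.** *Suppose that (2) holds and $\|\boldsymbol x_t\|_2\le L$ for all $t$. Let*

$$D=d\log\Big(1+\frac{TL^2}{\lambda d}\Big),\qquad\bar\alpha=\sigma\sqrt{D+2\log(2/\delta)}+\sqrt\lambda.$$

*On the event (6), and hence with probability at least $(1-\delta/2)^N\ge(1-\delta)^N$, the regret of OIC satisfies, for every $T$,*

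$$R_T\le\frac{\gamma\bar\alpha}{q_{\min}}\Big(2\sqrt{NTD}+\frac{L}{\sqrt\lambda}ND\Big).\tag{7}$$

*As $T\to\infty$, the right-hand side equals*

$$(2+o(1))\,\frac{\gamma\sigma d}{q_{\min}}\sqrt{NT}\,\log\frac{TL^2}{\lambda d}.$$

*In particular, (1) holds.*

*Proof sketch:* Theorem 2 charges the regret of each round to the confidence width of one participant. That width raises the participant's potential $\Phi_{i,t}$, and the $N$ potentials together rise by at most $ND$. See Appendix D.

If $N\delta\le1$, as in the experiments of [1], then $(1-\delta)^N\le(1+N\delta)^{-1}\le1-N\delta/2$. In that range, (1) holds with the stated probability even without (C3).

## IV. Examples

The following examples are not part of the proof. They show that OIC can have linear regret almost surely when any one of (C1)–(C3) is dropped. We take $K=2$, $\lambda=\sigma=1$ and $\gamma\ge2c_{\max}/q_{\min}$, so that (2) also holds for every subset of at least two clients.

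### A. Regret at the Realized Qualities

Give both tasks the same fixed context, and add independent fair noises $\pm\epsilon$ to all qualities, with $\epsilon>0$ small. In each round, with probability $4^{-N}$, all noises are negative on the chosen task and positive on the other. By strict monotonicity, an oracle that sees the realized qualities then gains a fixed positive amount.

### B. Unnormalized Parameters

Use no noise and the contexts $(1,0)$ and $(0,1)$. Let the costs be $1,1,C$, and let $\boldsymbol\theta_1=\boldsymbol\theta_2=(\frac12,\frac25)$ and $\boldsymbol\theta_3=C(\frac12,2)$. The two tasks have $X=\frac13$ and $X=\frac4{11}$, so task 2 is optimal. Without client 3, they have $X=\frac14$ and $X=\frac15$.

Clients 1 and 2 always satisfy (6), so their estimated ratios sum to at most 5. If $C\ge5\alpha_{3,1}$, client 3 therefore never passes (3). Theorem 4, applied to clients 1 and 2, shows that OIC selects task 1 in all but $o(T)$ rounds.

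### C. Dependent Noise

Take $N=2m$ clients of unit cost, with $\boldsymbol\theta_i=(\frac12,\frac12)$ for $i\le m$ and $\boldsymbol\theta_i=(\frac12,-\frac12)$ otherwise. In round 1 both contexts are $(1,0)$, and everyone participates. Afterwards the contexts are $(1,\frac12)$ and $(1-m^{-2})(1,-\frac12)$. Task 1 has $X_1=\frac{3(m-1)}{4m}$ and is optimal, since task 2 has $(1-m^{-2})X_1$. Removing one client $i\le m$ lowers the first value to $(1-(m-1)^{-2})X_1$ and reverses the ranking.

Draw $J$ uniformly from $\{1,\dots,m\}$, and put $B=\sqrt3\,\alpha_{1,2}$, which depends only on $\delta$. In round 1, give client $J$ the noise $-B$ and the other clients $i\le m$ the noise $B/(m-1)$. All remaining noises are zero. Each noise is centered, is bounded by $B$ and has variance at most $B^2/(m-1)$, so it is 1-subgaussian for large $m$.

For large $m$, every client other than $J$ always satisfies (6), which keeps the estimated $X$ of both tasks above $\frac14$. The two estimates of client $J$ after round 1 are $\frac14$ and $\frac14(1-m^{-2})$, so its share stays zero. Theorem 4, applied to the other clients, shows that OIC selects task 2 in all but $o(T)$ rounds.

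## V. Conclusion

We proved the regret bound of OIC by combining standard linear bandit estimates with the fact that equilibrium shares sum to one. This fact removes the case analyses of the original argument and its assumption on the confidence widths. Since only one client is charged in each round, it also reduces the leading dependence on the number of clients from $N$ to $\sqrt N$.

## Appendix A: Proof of Theorem 1

**Proof of (a).** Write $h=|\mathcal S(\boldsymbol q)|$ and $X=X(\boldsymbol q)$. Condition (3) holds at $n=h$, trivially so if $h=2$, and this says $a_hX<1$. If $h<N$, it fails at $n=h+1$, and this says $a_{h+1}X\ge1$. Hence $s_i(\boldsymbol q)>0$ exactly for $i\le h$, and

$$\sum_is_i(\boldsymbol q)=h-X\sum_{i\le h}a_i=1.$$

**Proof of (b).** An NE has at least two participants: with none, a tiny usage wins all of $P$, and a sole participant gains by halving its usage. Given a profile with at least two participants, put $Y=\sum_jq_jr_j/P$ and $z_i=q_ir_i/(PY)$. Each $u_i$ is concave in $r_i\ge0$, and

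$$\frac{\partial u_i}{\partial r_i}=\frac{q_i}{Y}\,(1-a_iY-z_i).$$

So the profile is an NE if and only if $z_i=(1-a_iY)_+$ for all $i$. The $z_i$ sum to one, and $\sum_i(1-a_iY)_+$ is strictly decreasing in $Y$ wherever it is positive. By (a), an NE must therefore have $Y=X$ and $z_i=s_i(\boldsymbol q)$, which is the stated profile. Conversely, that profile has these values of $Y$ and $z_i$, so it is an NE. ∎

## Appendix B: Proof of Theorem 2

By Theorem 1(a), $\sum_{i\in\mathcal S(\boldsymbol p)}s_i(\boldsymbol q)\le1=\sum_{i\in\mathcal S(\boldsymbol p)}s_i(\boldsymbol p)$. Hence some $i\in\mathcal S(\boldsymbol p)$ satisfies

$$1-\frac{c_iX(\boldsymbol q)}{q_i}\le s_i(\boldsymbol q)\le s_i(\boldsymbol p)=1-\frac{c_iX(\boldsymbol p)}{p_i},$$

which rearranges to the claim. ∎

## Appendix C: Proof of Theorem 3

Let $\boldsymbol Z_{i,t}=\sum_{\tau\le t}\eta_{i,\tau}\boldsymbol x_{i,\tau}$. Since the noise is subgaussian, the process

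$$\exp\Big(\frac{\langle\boldsymbol\xi,\boldsymbol Z_{i,t}\rangle}\sigma-\frac12\sum_{\tau\le t}\langle\boldsymbol\xi,\boldsymbol x_{i,\tau}\rangle^2\Big)$$

is a supermartingale for each $\boldsymbol\xi\in\mathbb R^d$. As in [6], averaging over a centered Gaussian $\boldsymbol\xi$ with covariance $\boldsymbol I/\lambda$ gives the supermartingale

$$M_{i,t}=\exp\Big(\frac1{2\sigma^2}\|\boldsymbol Z_{i,t}\|^2_{\boldsymbol V_{i,t}^{-1}}-\frac12\Phi_{i,t}\Big),\qquad M_{i,0}=1.$$

Let $\mathcal E_t$ be the event that $M_{i,\tau}<2/\delta$ for all $i$ and all $\tau\le t$, and let $\mathcal E=\bigcap_t\mathcal E_t$. We have $\hat{\boldsymbol\theta}_{i,t}-\boldsymbol\theta_i=\boldsymbol V_{i,t-1}^{-1}(\boldsymbol Z_{i,t-1}-\lambda\boldsymbol\theta_i)$. On $\mathcal E$, therefore, (C2) gives

$$\|\hat{\boldsymbol\theta}_{i,t}-\boldsymbol\theta_i\|_{\boldsymbol V_{i,t-1}}\le\|\boldsymbol Z_{i,t-1}\|_{\boldsymbol V_{i,t-1}^{-1}}+\sqrt\lambda<\alpha_{i,t}.$$

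Since $\boldsymbol x_t^k\ne\boldsymbol 0$, the Cauchy–Schwarz inequality yields (6).

Ville's maximal inequality and a union bound give $\Pr(\mathcal E)\ge1-N\delta/2$. Under (C3), consider

$$G_t=\mathbf 1_{\mathcal E_t}\prod_i\Big(1-\frac\delta2M_{i,t}\Big)=\mathbf 1_{\mathcal E_{t-1}}\prod_i\Big(1-\frac\delta2M_{i,t}\Big)_+,$$

where the second expression applies for $t\ge1$. Given $\mathcal F_{t-1}$, its factors are independent. The $i$th has conditional mean at least $1-\frac\delta2M_{i,t-1}$, which is positive on $\mathcal E_{t-1}$. Thus $\mathbb E[G_t\mid\mathcal F_{t-1}]\ge G_{t-1}$, and

$$\Pr(\mathcal E_t)\ge\mathbb E\,G_t\ge G_0=(1-\delta/2)^N.$$

Letting $t\to\infty$ completes the proof. ∎

## Appendix D: Proof of Theorem 4

Assume (6). Each potential $\Phi_{i,t}$ starts at zero and is nondecreasing in $t$. Since $\operatorname{tr}\boldsymbol V_{i,T}\le\lambda d+TL^2$, the AM–GM inequality for the eigenvalues gives $\Phi_{i,T}\le D$. In particular, $\alpha_{i,t}\le\bar\alpha$ for $t\le T$.

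**Single-round regret.** Fix $t\le T$, and write $\boldsymbol q=\boldsymbol q_t^{k_t}$ and $\hat{\boldsymbol q}=\hat{\boldsymbol q}_t^{k_t}$. Monotonicity, (4) and (6) give $X(\hat{\boldsymbol q}_t^k)>X(\boldsymbol q_t^k)\ge1/\gamma$ for every $k$. Hence $\hat P_t>0$, so every client in $\mathcal S(\hat{\boldsymbol q})$ participates. By (5) and the choice of $k_t$, we also have $u_{0,t}^k\le f(X(\hat{\boldsymbol q}_t^k))\le f(X(\hat{\boldsymbol q}))$ for every $k$.

Let $i\in\mathcal S(\hat{\boldsymbol q})$ be the client that Theorem 2 provides for the pair $(\hat{\boldsymbol q},\boldsymbol q)$, and put $w_t=\|\boldsymbol x_t\|_{\boldsymbol V_{i,t-1}^{-1}}$. Then (5), Theorem 2 and (6), together with $\log z\le z-1$, give

$$\begin{aligned}\max_ku_{0,t}^k-u_{0,t}^{k_t}&\le f(X(\hat{\boldsymbol q}))-f(X(\boldsymbol q))\\&\le\gamma\log\frac{X(\hat{\boldsymbol q})}{X(\boldsymbol q)}\le\gamma\log\frac{\hat q_i}{q_i}\le\frac{2\gamma\bar\alpha}{q_{\min}}\,w_t.\end{aligned}\tag{8}$$

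**Cumulative regret.** Because this client participates, the matrix determinant lemma shows that its potential rises by $\ell_t=\log(1+w_t^2)$ in round $t$. Consequently,

$$\sum_{t\le T}\ell_t\le\sum_{j=1}^N\Phi_{j,T}\le ND.$$

Two uses of $1-z\le e^{-z}$ give

$$w_t(1-\ell_t/2)\le w_te^{-\ell_t/2}=\sqrt{1-e^{-\ell_t}}\le\sqrt{\ell_t}.$$

Since $w_t\le L/\sqrt\lambda$, the Cauchy–Schwarz inequality now yields

$$\sum_{t\le T}w_t\le\sum_{t\le T}\Big(\sqrt{\ell_t}+\frac{L}{2\sqrt\lambda}\,\ell_t\Big)\le\sqrt{NTD}+\frac{L}{2\sqrt\lambda}ND.$$

Summing (8) over $t\le T$ proves (7). ∎
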